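# PROPAGATION OF BELIEF FUNCTIONS: THE MEMORY NEEDED AT THE LINKS

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

In this paper, we ask how much a machine that propagates belief functions must remember besides its own answers. The machine of Shenoy, Shafer and Mellouli[1] works in a qualitative Markov tree of partitions and accepts new evidence at any time. It has an output register at each node and two message registers at each link. Could it be redesigned so that it keeps only the outputs?

For join trees of variables it can. The architectures of Lauritzen and Spiegelhalter[2] and of Jensen, Lauritzen and Olesen[3] retain only marginals, and Lauritzen and Jensen[4] carried them over to belief functions. Chrisman[5] states a corresponding uniqueness theorem for commonality functions. Kohlas[6] adapted architectures with division to probabilities on commutative families of frames. In each case the marginals determine the combined evidence.

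We show that this improvement does not extend to arbitrary partitions, although propagation there is just as exact, and we measure what the outputs omit.

1. In a tree with two nodes, two bodies of evidence can have identical outputs and yet, after the same observation, give one proposition degrees of belief near 1 and near 0. The gap tends to 1 as the partitions grow.

2. Consider trees of bounded degree with $n\ge2$ nodes and partitions of at most $k\ge32$ blocks. In the worst case, no finite number of bits added to the outputs permits exact updating. If the added memory consists of real numbers that depend continuously on the evidence, then $\Theta(n2^k)$ numbers are necessary and sufficient. The message registers of [1] are thus optimal in size up to a constant factor.

3. For almost all evidence, the outputs leave at most $2^{O(n2^k)}$ possibilities for the combined belief function. For suitable partitions on the trees just described, they leave $2^{\Omega(n2^k)}$ possibilities throughout an open set of evidence.

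4. The outputs do suffice if no link has an induced path on five vertices in its graph of intersecting blocks. This is the weakest sufficient condition that survives disjoint unions. The weakest that survives products is that neighboring partitions commute.

The positive result goes beyond the commuting case. Its proof uses the classical fact, found in the work of Birch[7] and Sinkhorn[8], that a table of product form is determined by its margins.

Section II reduces the problem to a single link. Section III gives the basic example, and Section IV derives the bounds on memory. Section V identifies the links at which nothing is lost.

## II. Belief Functions on a Link

All frames are finite. A *mass function* $x$ on a set $U$ assigns a non-negative number to each non-empty subset of $U$. The subsets with positive mass are its *focal elements*. We do not require the total mass $|x|$ to be one; dividing by it gives a belief function. The *commonality function* of $x$ is
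$$q_x(A)=\sum_{S\supseteq A}x(S)\qquad(A\ne\emptyset).$$
It determines $x$ by Möbius inversion, and $|x|=\sum_A(-1)^{|A|-1}q_x(A)$. Dempster's rule multiplies commonality functions and then normalizes (Shafer[9]).

Let $T$ be a tree with $n\geq 2$ nodes, and let each node $i$ carry a partition $\wp_i$ of a frame $\Theta$. By Theorem 3.3 of [1], $T$ is a *qualitative Markov tree* exactly when the following holds at every node $j$. Choose a block of $\wp_j$, and for each branch at $j$ choose a block of the coarsest common refinement of that branch's partitions. If each branch's block meets the block of $\wp_j$, then all the chosen blocks have a common point.

A *body of evidence* consists of a belief function $Bel_i$ carried by each $\wp_i$, such that the orthogonal sum $Bel^T$ exists. The *output* at $i$ is the coarsening of $Bel^T$ to $\wp_i$. We call $T$ *determinate* if the outputs always determine $Bel^T$.

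Formulae (4.4) and (4.5) of [1] describe the propagation. The output at $i$ is the combination of $Bel_i$ with all messages arriving at $i$. The message from $i$ to a neighbor $j$ is the projection to $\wp_j$ of the combination of $Bel_i$ with the messages arriving from the other neighbors.

Fix a link $(i,j)$. Its *graph* $R$ is the bipartite graph with sides $U=\wp_i$ and $V=\wp_j$ in which two blocks are adjacent when they intersect. Every bipartite graph without isolated vertices arises in this way from a two-node tree: take $\Theta$ to be the set of edges, and group the edges by their left and by their right endpoints. Write $N(S)$ for the set of neighbors of the vertices in $S$. Projection across the link replaces each focal element $S$ by $N(S)$.

Let $x$ on $U$ and $y$ on $V$ be the mass functions that $i$ and $j$ project to each other. The two messages have commonality functions
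$$D_x(B)=\sum_{N(S)\supseteq B}x(S),\qquad D_y(A)=\sum_{N(S')\supseteq A}y(S').$$
The *unnormalized outputs* of the pair $(x,y)$ therefore have commonality functions
$$a(A)=q_x(A)D_y(A),\qquad b(B)=q_y(B)D_x(B).\tag{2.1}$$
They are obtained by giving weight $x(S)y(S')$ to the sets $S\cap N(S')$ and $S'\cap N(S)$ when these are non-empty. Both have the same total mass $Z$.

Call non-empty sets $A\subseteq U$ and $B\subseteq V$ *matched* if $A\subseteq N(B)$ and $B\subseteq N(A)$. For non-empty $C\subseteq\Theta$, let $C_i$ be the set of blocks of $\wp_i$ that meet $C$. The matched pairs are exactly the pairs $(C_i,C_j)$. The *link table* is the function
$$\pi(A,B)=q_x(A)q_y(B)/Z$$
on matched pairs. In a two-node tree, $\pi(C_i,C_j)$ is the commonality of $Bel^T$ at $C$. We call $R$ *determinate* if, for all pairs $(x,y)$ with $Z>0$, the outputs $a/Z$ and $b/Z$ determine $\pi$.

**Lemma 2.1.** $D_y(A)$ is a fixed linear combination of the numbers $q_y(B)$ with $B$ matched to $A$, and similarly for $D_x(B)$. Matched sets meet the same connected components of $R$.

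**Proof:** Let $t_v$ be the indicator of $v\in S'$. The indicator of $N(S')\supseteq A$ is
$$\prod_{u\in A}\Big(1-\prod_{v\in N(u)}(1-t_v)\Big).$$
Expand this using $t_v^2=t_v$. Every monomial has the form $\prod_{v\in B}t_v$, where $B\subseteq N(A)$ and $B$ meets $N(u)$ for each $u\in A$. Now sum against $y$. The last assertion is immediate. Q.E.D.

**Theorem 2.2.** The outputs determine $Bel^T$ when they are supplemented either by all the messages or by all the link tables. Moreover, $T$ is determinate if and only if the graph of every link is determinate.

**Proof:** Let $Q$, $q_i$, $a_i$ and $D_{l\to i}$ be the commonality functions of $Bel^T$, of $Bel_i$, of the output at $i$, and of the message from $l$ to $i$. Up to constant factors,
$$Q(C)\propto\prod_iq_i(C_i),\qquad a_i\propto q_i\prod_lD_{l\to i}.$$
Since $Q(C)\le a_i(C_i)$, we know that $Q(C)=0$ whenever some $a_i(C_i)$ vanishes. For the remaining $C$, division by the messages recovers each $q_i(C_i)$, up to a factor independent of $C$. Normalization then fixes $Q$.

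The function that $i$ projects to $j$ has commonality proportional to $q_i\prod_{l\ne j}D_{l\to i}$. If $i$ has degree $d_i$, it follows that
$$\prod_{\text{links }(i,j)}\pi_{ij}(C_i,C_j)\ \propto\ Q(C)\prod_ia_i(C_i)^{d_i-1}.$$
So the link tables also suffice, and $T$ is determinate if all its links are.

Conversely, suppose two pairs on one link have equal outputs but different tables. Enter them at the ends of that link, with vacuous evidence elsewhere. The two resulting functions $Bel^T$ differ. All other outputs are successive projections of the two outputs at the link, and hence agree. Q.E.D.

## III. Different Evidence with the Same Outputs

Let $W$ be an $m\times m$ grid, with $m\ge2$, and call its rows and columns *lines*. Let $G_m$ be the graph with sides
$$U=W\cup\{+,-\},\qquad V=W\times\{+,-\},$$
in which $(w,s)$ is adjacent to $w$ and to $s$. Thus $V$ asks for a location and a sign, and $U$ is a report that discloses one of the two.

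Take numbers $0<p<r$, $e\geq 0$ and $|t|<p$. In formulae we read a sign $s$ as $\pm1$. Define $x_t$ by the following masses:

- $(p+st)(r+st)$ on $\{s\}$, for each sign $s$;
- $p^2-t^2$ on each line;
- $r^2-2p^2+t^2$ on each singleton of $W$.

Define $y_t$ by assigning, for each sign $s$, the following numbers divided by $(p+st)(r+st)$:

- $e$ to $W\times\{s\}$;
- $m(r+st)-e$ to $L\times\{s\}$, for each line $L$;
- $e-2m(r-p)-2(p+st)$ to each singleton $\{(w,s)\}$.

We call $t$ *admissible* if all these masses are non-negative.

**Lemma 3.1.** The unnormalized outputs of $(x_t,y_t)$ are the same for all admissible $t$. After the observation $(w,s)$ is entered at $V$, the degree of belief in $\{s\}$ at $U$ is $(p+st)/(p+r)$.

**Proof:** A non-empty subset $A$ of $W$ lies in two lines if it is a singleton, and otherwise in one line or in none. We have
$$D_x(A\times\{s\})=x(\{s\})+q_x(A),\qquad D_y(A)=q_y(A\times\{+\})+q_y(A\times\{-\}).$$
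Adding masses and applying (2.1) gives this table.

| Lines containing $A$ | two | one | none |
|---|---|---|---|
| $q_x(A)$ | $r^2-t^2$ | $p^2-t^2$ | $0$ |
| $q_y(A\times\{s\})$ | $\dfrac{2(m-1)}{r+st}$ | $\dfrac{m}{p+st}$ | $\dfrac{e}{(p+st)(r+st)}$ |
| $D_x(A\times\{s\})$ | $(p+r)(r+st)$ | $(p+r)(p+st)$ | $(p+st)(r+st)$ |
| $a(A)$ | $4(m-1)r$ | $2mp$ | $0$ |
| $b(A\times\{s\})$ | $2(m-1)(p+r)$ | $m(p+r)$ | $e$ |

Next, $a(\{s\})$ is $x(\{s\})$ times the total mass that $y$ places inside $W\times\{s\}$. This equals
$$e+2m\big(m(r+st)-e\big)+m^2\big(e-2m(r-p)-2(p+st)\big),$$
and the terms in $t$ cancel. Every other set lies in no focal element and has commonality zero. Thus $a$ and $b$ do not depend on $t$.

The observation $(w,s)$ conditions $x$ on $\{w,s\}$. This leaves masses $(p+st)(r+st)$ on $\{s\}$ and $r^2-t^2$ on $\{w\}$. Their sum is $(p+r)(r+st)$, which gives the stated degree of belief. Q.E.D.

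**Theorem 3.2.**

(a) On $G_4$, whose sides have 18 and 32 vertices, there are pairs $(x_t,y_t)$, $|t|\le1/8$, that depend continuously on $t$ and have the same focal elements and the same unnormalized outputs. After the observation $(w,+)$, the degree of belief in $\{+\}$ is $(7+t)/17$.

(b) For every integer $h\ge1$, there are two pairs on $G_{4h^2+2h}$ with the same outputs and the following property. Whichever block $(w,s)$ is observed, one pair then gives $\{s\}$ degree of belief $h/(h+1)$ and the other gives it $1/(2h+1)$.

**Proof:** For (a), take $m=4$, $p=7$, $r=10$ and $e=39$. The singleton mass of $x_t$ on $W$ is $2+t^2$. The three numbers defining $y_t$ are $39$, $1+4st$ and $1-2st$. All are positive.

For (b), take
$$p=2h^2+2h+1,\quad r=p+2h,\quad t_0=2h^2-1,\quad m=p+t_0,\quad e=m(r-t_0).$$
Then $r^2+t_0^2=2p^2$ and $2p-r-t_0=2$. For $t=\pm t_0$, the singleton mass of $x_t$ on $W$ is zero, and the last two numbers defining $y_t$ are $m(t_0+st)$ and $2(t_0-st)$. So both values of $t$ are admissible. Finally,
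$$\frac{p+t_0}{p+r}=\frac h{h+1},\qquad\frac{p-t_0}{p+r}=\frac1{2h+1}.$$
Q.E.D.

Part (b) shows that a machine keeping only its outputs cannot guarantee, for all partitions, any fixed additive error below $1/2$ after one observation.

## IV. The Memory Needed Besides the Outputs

Call two bodies of evidence *twins* if they have the same outputs, but have different outputs after the same piece of categorical evidence, compatible with both, is entered at one node. Twins have different functions $Bel^T$. A machine that updates exactly must distinguish them by something other than its outputs, whether it keeps this at the links or elsewhere.

Our first step is to place exponentially many independent copies of an example on one link. Given a graph $R_0$ with sides $U_0$ and $V_0$, adjoin a set $H$ of new vertices to each side, and join each new vertex only to its own copy. Call the result $R$.

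**Lemma 4.1.** Let $\mathcal K$ be a compact set of pairs of mass functions on $R_0$, all having the same focal elements. There are $\varepsilon,\mu>0$ with the following property. Choose a pair $(x^I,y^I)\in\mathcal K$ for every $I\subseteq H$, and numbers $\phi(I),\psi(I)\in[\mu,\mu+1]$ for every non-empty $I\subseteq H$. Then the formulae
$$q_x(A\cup I)=\varepsilon^{|I|}q_{x^I}(A),\qquad q_x(I)=\varepsilon^{|I|}\phi(I),$$
$$q_y(B\cup I)=\varepsilon^{|I|}q_{y^I}(B),\qquad q_y(I)=\varepsilon^{|I|}\psi(I),$$
where $A\subseteq U_0$ and $B\subseteq V_0$ are non-empty, define mass functions on $R$. If all masses in $\mathcal K$ are positive, so are all masses of $x$ and $y$.

If some of the chosen pairs (at least one) are replaced by twins in $\mathcal K$ with the same unnormalized outputs, then $(x,y)$ is replaced by a twin.

**Proof:** Let $\mu$ exceed every total mass in $\mathcal K$ by at least one. Möbius inversion gives, for non-empty $S\subseteq U_0$ and for non-empty $I$ respectively,
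$$x(S\cup I)=\sum_{I'\supseteq I}(-1)^{|I'\setminus I|}\varepsilon^{|I'|}x^{I'}(S),$$
$$x(I)=\sum_{I'\supseteq I}(-1)^{|I'\setminus I|}\varepsilon^{|I'|}\big(\phi(I')-|x^{I'}|\big).$$
The first sum vanishes if $S$ is not focal in $\mathcal K$. In every other case the term $I'=I$ is positive, and by compactness it dominates uniformly for small $\varepsilon$. The same holds for $y$.

We have $D_y(A\cup I)=\varepsilon^{|I|}D_{y^I}(A)$ and $D_y(I)=q_y(I)$. Hence
$$a(A\cup I)=\varepsilon^{2|I|}a^I(A),\qquad a(I)=\varepsilon^{2|I|}\phi(I)\psi(I),\tag{4.1}$$
where $a^I$ is the left output of $(x^I,y^I)$. Similar formulae hold for $b$. The replacements therefore leave the outputs unchanged.

Suppose the categorical evidence $E$ distinguishes the old and new pairs at some index $I$. Enter $E\cup H$ on the same side of $R$. The first formula of (4.1), and its counterpart for $b$, remain valid with $E$ entered in each chosen pair. At index $I$ the old and new outputs are then not proportional, and so the normalized outputs on $R$ differ. Q.E.D.

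We can also place independent examples on any $\nu$ pairwise disjoint links of a tree. Let $\Theta$ be the product of $\nu$ copies of the edge set of $R$. Give the two ends of each chosen link the two partitions of its own factor, and give every other node the trivial partition. At any node, each factor is involved in at most one branch, so the tree is a qualitative Markov tree. Evidence on one chosen link has no effect on the outputs at another. A tree of maximum degree $\Delta$ has at least $(n-1)/\Delta$ pairwise disjoint links.

**Theorem 4.2.** Let $k\ge32$, and let $T$ be a tree with $\nu$ pairwise disjoint links. There are partitions with at most $k$ blocks that make $T$ a qualitative Markov tree and admit a family of pairwise twins, parametrized continuously by a cube of dimension $\nu2^{k-32}$.

**Proof:** Apply Lemma 4.1 to the family of Theorem 3.2(a), with $|H|=k-32$ and with $\phi$ and $\psi$ fixed. A separate value of $t$ may be chosen for each subset of $H$ on each of the $\nu$ links. Q.E.D.

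The additional memory of an exact machine must be one-to-one on this cube. No finite number of bits will do. If the memory consists of real numbers depending continuously on the evidence, then invariance of domain shows that at least $\nu2^{k-32}$ are needed. On the other hand, the messages of [1] consist of fewer than $2(n-1)2^k$ such numbers, and they suffice by Theorem 2.2.

The family just constructed has many zero masses and satisfies exact algebraic identities. The next theorem describes what happens without such coincidences. "Almost every" refers to Lebesgue measure on the masses of the $Bel_i$.

**Theorem 4.3.**

(a) In any qualitative Markov tree with $n$ nodes and partitions of at most $k$ blocks, almost every body of evidence has outputs that are consistent with at most $3^{(n-1)2^{k+1}}$ functions $Bel^T$.

(b) Let $k\ge10$, and let $T$ be a tree with $\nu$ pairwise disjoint links. There are partitions with at most $k$ blocks that make $T$ a qualitative Markov tree and admit a non-empty open set of bodies of evidence, each belonging to a set of $2^{\nu2^{k-10}}$ pairwise twins. All masses of all these twins are positive.

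**Proof of (a):** Consider one link. Regard (2.1) as a quadratic map $\Phi:(q_x,q_y)\mapsto(a,b)$ on the positive orthant of $\mathbb R^M$, where $M<2^{k+1}$. Let $g$ be the number of non-empty sets of components of $R$.

For each such set $K$, choose $\lambda_K>0$. Multiply $q_x(A)$ by $\lambda_K$ when the components meeting $A$ are exactly those in $K$, and divide $q_y(B)$ by $\lambda_K$ under the same condition on $B$. By Lemma 2.1, this free action of a connected $g$-dimensional group preserves both $\Phi$ and $\pi$. Thus $\Phi$ has rank at most $M-g$ everywhere.

The rank equals $M-g$ at the vacuous pair. Indeed, a pair $(\xi,\eta)$ of signed mass functions lies in the kernel of the derivative there exactly when
$$\xi+N_*\eta=0,\qquad\eta+N_*\xi=0,$$
where $N_*$ moves the mass of each set $S$ to $N(S)$. Then $\xi=N_*^{2l}\xi$ for every $l$. For large $l$, this forces $\xi$ to be supported on the $g$ unions of left sides of components. Since $\xi$ determines $\eta$, the kernel has dimension at most $g$.

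The set $E$ where the rank is smaller therefore lies in a proper algebraic subset. By the semi-algebraic form of Sard's theorem (Bochnak, Coste and Roy[10]), $\Phi(E)$ has dimension less than $M-g$. Every non-empty open set has an image of dimension $M-g$. So the semi-algebraic set $\Phi^{-1}(\Phi(E))$ has empty interior, and hence measure zero.

Through a point outside this set, the fiber of $\Phi$ is a manifold of dimension $g$, by the constant rank theorem. The orbits of our group are connected and open in the fiber, so they are its components. Hence $\pi$ is constant on each component. If the point comes from positive masses, then $a$ and $b$ are positive, and no coordinate vanishes at any real solution of (2.1). The fiber is then a union of components of the real variety defined by (2.1). Milnor[11] showed that a variety in $\mathbb R^M$ defined by equations of degree at most two has at most $2\cdot3^{M-1}$ components. Any pair with the same normalized outputs can be rescaled into this fiber, so at most $3^{2^{k+1}}$ link tables are possible.

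Now return to the tree, and fix evidence with positive masses at all nodes other than the ends $i,j$ of the link. Up to scale, $q_x$ and $q_y$ are obtained from the commonalities of $Bel_i$ and $Bel_j$ by multiplying by fixed positive numbers. The exceptional set is invariant under scaling $x$ or $y$. By Fubini's theorem, almost every body of evidence avoids it at every link. Theorem 2.2 completes the count.

**Proof of (b):** Let $W$ be the $3\times3$ grid. Let both sides of $R_0$ be $W\cup\{0\}$, with $u$ adjacent to $v$ when $u=v$, $u=0$ or $v=0$. Thus two witnesses each name the true location or remain silent. We find an open set of pairs on $R_0$ that have twins.

For non-empty $A\subseteq W$, put
$$c=q_x(\{0\}),\qquad X'_A=q_x(A\cup\{0\}),\qquad X_A=q_x(A)-X'_A.$$
Define $d$, $Y'_A$ and $Y_A$ from $y$ in the same way. Then $D_y(A)=D_y(A\cup\{0\})=d+Y_A$, and $D_y(\{0\})$ is
$$F=|y|=d+\sum_A(-1)^{|A|-1}Y_A.$$
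The unnormalized outputs are determined by $cF$ and the quantities
$$\alpha_A=X_A(d+Y_A),\qquad\beta_A=Y_A(c+X_A),$$
$$\alpha'_A=X'_A(d+Y_A),\qquad\beta'_A=Y'_A(c+X_A).$$
(The remaining value $b(\{0\})$ is fixed because the two outputs have equal totals.)

Given positive $c$, $d$, $\alpha_A$ and $\beta_A$, the equation
$$\beta_A=Y_A\Big(c+\frac{\alpha_A}{d+Y_A}\Big)$$
has a unique positive solution $Y_A$. The solution is analytic, since the right side has a positive derivative in $Y_A$. We may therefore use $(c,d,\alpha,\beta,\alpha',\beta')$ as coordinates on the convex cone $\mathcal G$ of pairs with all masses positive. In these coordinates,
$$\frac{\partial Y_A}{\partial d}=\frac{X_AY_A}{cd+dX_A+cY_A},\qquad
\frac{\partial F}{\partial d}=1+\sum_A(-1)^{|A|-1}\frac{\partial Y_A}{\partial d}.\tag{4.2}$$

The second derivative in (4.2) takes both signs. Let $y$ have mass 1 on each of $\{0\}$ and $W$. Let $x$ have mass 1 on $\{0\}$ and mass $L$ on each of the six lines. The expression for $\partial F/\partial d$ becomes
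$$1+9\cdot\frac{2L}{2+2L}-12\cdot\frac L{2+L},$$
which is positive for $L=0$ and negative for $L=10$. By continuity, both signs occur in $\mathcal G$.

By a *box* we mean a product of bounded open intervals in the new coordinates whose closure lies in $\mathcal G$. We claim that in some box $F$ fails to be monotone along some segment in the $d$ direction. Suppose not. With the other coordinates fixed, $F$ is analytic for $d>0$, and it tends to infinity with $d$ because $Y_A\le\beta_A/c$. So $F$ is strictly monotone on each segment. By continuity, its direction is the same on all the segments of one box, and hence on overlapping boxes. Since $\mathcal G$ is connected, the direction is the same throughout $\mathcal G$. This contradicts the preceding paragraph.

On such a segment there are $d_1<d_2<d_3$ with $F(d_2)$ strictly above, or strictly below, both $F(d_1)$ and $F(d_3)$. Choose $d_0\in(d_1,d_2)$ with $F(d_0)$ strictly between $F(d_2)$ and $F(d_3)$. Let $\mathcal O$ be a small open neighborhood of this point. By the intermediate value theorem, each point of $\mathcal O$ has a partner in the box that differs from it only in having a larger $d$, and has the same value of $F$. The two have the same unnormalized outputs.

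They are twins. After $w\in W$ is observed on the left, the degree of belief in $\{w\}$ on the right is $Y_{\{w\}}/(d+Y_{\{w\}})$. This decreases strictly in $d$, because (4.2) gives $\partial Y_A/\partial d<Y_A/d$.

Apply Lemma 4.1 with $\mathcal K$ the closure of the box and $|H|=k-10$. The chosen pairs, together with $\phi$ and $\psi$, are linear coordinates for $(x,y)$. Choosing every pair in $\mathcal O$, and $\phi$ and $\psi$ in $(\mu,\mu+1)$, therefore gives an open set. Each chosen pair can independently be kept or replaced by its partner. Do this on each of the $\nu$ links. Q.E.D.

## V. Determinate Links

We now ask which links hide nothing. We first recall the uniqueness argument for tables[7,8].

**Lemma 5.1.** Suppose two non-negative tables vanish outside the same prescribed set of cells, and on that set have the forms $f(\sigma)g(\tau)$ and $f'(\sigma)g'(\tau)$, with non-negative factors. If they have the same row and column sums, they are equal.

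**Proof:** Discard the rows and columns with sum zero. The remaining factors are positive. Call the tables $P$ and $P'$. On the prescribed cells, $\log(P/P')$ is a function of the row plus a function of the column. Hence $\sum(P-P')\log(P/P')=0$. Every term is non-negative, and a term vanishes only where $P=P'$. Q.E.D.

If both outputs of a link are Bayesian, then $\pi$ is supported on single edges and has those outputs as its margins. Lemma 5.1 then determines $\pi$, whatever the graph. The examples above therefore have no Bayesian counterpart. For general belief functions we need a condition on the graph.

**Theorem 5.2.** A graph with no induced path on five vertices is determinate.

**Proof:** The components of such a graph are known to have nested neighborhoods; they are the difference graphs of Hammer, Peled and Sun[12]. To see this, take two left vertices in one component. They have a common neighbor, since otherwise a shortest path between them has at least five vertices. If their neighborhoods were incomparable, we would again obtain an induced path on five vertices.

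Put $\rho(u)=-|N(u)|$ for left vertices and $\rho(v)=\max_{u\in N(v)}\rho(u)$ for right vertices. Within a component, $u$ and $v$ are adjacent exactly when $\rho(u)\le\rho(v)$.

Fix a matched pair $(A,B)$. We must recover $\pi(A,B)$ from the outputs. Since $q_y(B)\le D_y(A)$ and $q_x(A)\le D_x(B)$, we have $\pi(A,B)=0$ if $a(A)b(B)=0$. Otherwise,
$$\pi(A,B)=\frac{(a(A)/Z)\,(b(B)/Z)}{D_y(A)D_x(B)/Z},\tag{5.1}$$
and it suffices to recover the denominator.

Let $K$ be the set of components that $A$ and $B$ meet. For a set $S$ meeting every component in $K$, let $\mathrm{lo}(S)$ and $\mathrm{hi}(S)$ be the vectors, indexed by $K$, of the least and greatest values of $\rho$ on $S$ in each component. Among such sets, let $f(\sigma)$ be the total $x$-mass of those with $\mathrm{lo}=\sigma$, and let $g(\tau)$ be the total $y$-mass of those with $\mathrm{hi}=\tau$. Define
$$P(\sigma,\tau)=f(\sigma)g(\tau)/Z\quad\text{if }\sigma\le\tau\text{ coordinatewise},$$
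and $P(\sigma,\tau)=0$ otherwise.

The sets $S\cap N(S')$ and $S'\cap N(S)$ meet every component in $K$ exactly when $S$ and $S'$ do and $\mathrm{lo}(S)\le\mathrm{hi}(S')$. In that case the first has the same $\mathrm{lo}$ as $S$, and the second has the same $\mathrm{hi}$ as $S'$. So the margins of $P$ can be read from the outputs. By Lemma 5.1, the outputs determine $P$.

The denominator of (5.1) is
$$\sum_{\sigma\le\mathrm{lo}(B)}\ \sum_{\tau\ge\mathrm{hi}(A)}f(\sigma)g(\tau)/Z.$$
Choose focal elements $S_0\supseteq A$ and $S'_0\supseteq B$ of the two outputs, and put $\sigma_0=\mathrm{lo}(S_0)$ and $\tau_0=\mathrm{hi}(S'_0)$. Then $f(\sigma_0)$ and $g(\tau_0)$ are positive, and
$$\sigma_0\le\mathrm{hi}(A)\le\mathrm{hi}(B)\le\tau_0.$$
For every term of the sum we also have $\sigma\le\tau_0$ and $\sigma_0\le\tau$. That term therefore equals
$$P(\sigma,\tau_0)P(\sigma_0,\tau)/P(\sigma_0,\tau_0),$$
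which is known. Q.E.D.

Two partitions *commute* when every component of their graph is complete bipartite, or equivalently when the graph has no induced path on four vertices. This holds for neighbors in a join tree, and whenever one partition refines the other. Theorem 5.2 covers these cases. It also covers any two dichotomies, and any two ordered questions related by an inequality.

We finish by showing that the condition is sharp for two natural ways of enlarging a problem. One is to take disjoint copies of $R$. The other is to ask the same two questions about $h$ unrelated objects. This gives the *power* $R^h$, which has sides $U^h$ and $V^h$ and requires adjacency in every coordinate.

**Theorem 5.3.**

(a) Every disjoint union of copies of $R$ is determinate if and only if $R$ has no induced path on five vertices. If $R$ has such a path, five copies already fail.

(b) Every power of $R$ is determinate if and only if the two partitions commute. If they do not, $R^{18}$ already fails.

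**Proof:** The "if" statements follow from Theorem 5.2, since the respective conditions are preserved by unions and by powers. For the converses, observe that a counterexample on an induced subgraph is also a counterexample on the whole graph, with the same mass functions.

For (b), suppose $R$ has an induced path on $u_0,u_1,v_0,v_1$, where $u_1,v_1$ is the only non-adjacent pair across the two sides. Index 18 coordinates by the left vertices of $G_4$. Send a left vertex $u$ to the vector with $u_1$ in coordinate $u$ and $u_0$ elsewhere. Send a right vertex to the vector with $v_0$ in the coordinates of its neighbors and $v_1$ elsewhere. This embeds $G_4$ as an induced subgraph of $R^{18}$, and Theorem 3.2(a) applies.

For (a), we may assume by symmetry that $R$ is the path with left vertices $0,*,1$ and right vertices $0,1$, in which $*$ is adjacent to both right vertices and each other left vertex is adjacent to its namesake. We transfer the example on $G_4$ to five copies of this path.

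Identify the two signs with $0$ and $1$. Identify the grid $W$ with $\{0,1\}^4$, using two coordinates for the row and two for the column. Then $W$, its lines and its singletons are all products $\sigma=\sigma_1\times\dots\times\sigma_4$. Encode sets by listing their parts in the five copies:

- the left set $\sigma$ becomes $(\sigma_1,\dots,\sigma_4,\{*\})$;
- the left set $\{s\}$ becomes $(\{*\},\dots,\{*\},\{s\})$;
- the right set $\sigma\times\{s\}$ becomes $(\sigma_1,\dots,\sigma_4,\{s\})$.

Call a set *full* if it meets all five copies. For focal elements $S$ and $S'$, the intersections $S\cap N(S')$ and $S'\cap N(S)$ are non-empty exactly when the corresponding intersections of their codes are full. In that case the latter are the codes of the former. This is checked directly for the two kinds of $S$.

Let $(x,y)$ and $(x',y')$ be the encoded pairs for $t=0$ and $t=1/8$. By Lemma 3.1, their unnormalized outputs have equal masses, and hence equal commonalities, on full sets.

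It remains to make the other commonalities agree. Take the function equal to $q_x-q_{x'}$ on sets that are not full and to zero on full sets. It is the commonality function of a signed mass function $\delta$. Since supersets of full sets are full, $\delta$ vanishes on full sets. Add the negative part of $\delta$ to $x$ and the positive part to $x'$, and treat $y$ and $y'$ in the same way.

The input commonalities now agree on all sets that are not full, and are unchanged on full sets. By Lemma 2.1, the unnormalized outputs agree everywhere. But on the matched pair that encodes $\{+\}$ and $\{(w,+)\}$, the link table is $6(7+t)/Z$, which differs in the two cases. Q.E.D.

## VI. Conclusion

Local computation in a qualitative Markov tree gives the right answer to every question in the tree, but those answers need not be a sufficient summary of the evidence. They are sufficient in join trees and, more generally, under the condition of Theorem 5.2. For arbitrary partitions on trees of bounded degree, they can omit a constant fraction of the parameters held in the message registers.

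Our bounds have limits. The lower bounds of Section IV concern exact updating, and we have not tried to optimize their constants $2^{-32}$ and $2^{-10}$. Theorem 4.3(a) bounds the missing information but gives no efficient way to encode it. Theorem 5.3 characterizes determinacy under unions and powers; it does not classify individual graphs.
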